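# A Square-Root Law for the Depth of Convolutional Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receptive field normalization was proposed as a way to compute a convolutional sparse code in a few thresholding iterations, however unbalanced its amplitudes are. We determine, up to logarithmic factors, how far this goal can be achieved. With at least two filters of length $L$, the largest local sparsity recoverable in $T\le L$ iterations, for arbitrary amplitudes, is of order $\sqrt{TL}$. The upper bound holds for every convolutional dictionary and for every decoder that makes polynomially many bounded-degree threshold tests per iteration, including all ReLU networks of polynomial width. The bound is attained by suitably designed filters and a locally normalized pursuit with one fixed threshold. This pursuit is exact without noise, and its error at each location is controlled by the nearby noise alone. Thus the square-root bottleneck, usually attributed to the use of mutual coherence, is unavoidable at constant depth.

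## I. Introduction

In convolutional sparse coding (CSC), a signal of length $n$ is modeled as
$$\mathbf y=\mathbf{Dx}+\mathbf e=\sum_{p=1}^m \mathbf d_p*\mathbf x_p+\mathbf e, \tag{1}$$
where the filters $\mathbf d_p$ have length $L$, the code $\mathbf x$ has at most $s$ non-zeros in any $L$ consecutive positions, and $\mathbf e$ is noise. Fast solvers for (1) are commonly built by unfolding a few thresholding iterations into a network [3], [4].

Unbalanced amplitudes are the main obstacle to such solvers, because a strong atom hides its weak neighbors. Pereg, Cohen and Vassiliou [1] proposed dividing the residual by its local energy before correlating it with the dictionary. They called this receptive field normalization (RFN), and reported good approximations after 2–5 iterations. Their analysis concerns the first iteration. It uses simplifying assumptions on the local energy, and allows arbitrary amplitudes only when each stripe contains a single atom.

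This leaves a basic question: how many overlapping atoms of arbitrary amplitudes can $T$ iterations resolve? Our main contribution is the answer. Let $s^*(T)$ be the best value over all dictionaries with $m\ge2$ filters and all decoders that make $(mn)^3$ quadratic threshold tests per iteration. For $2\le T\le L$ we prove
$$\left\lfloor \frac{c\sqrt{TL}}{\log^{11}(2mL)}\right\rfloor\le s^*(T)\le 14\sqrt{TL\log(mn)}. \tag{2}$$
By the right-hand inequality, no choice or training of the filters and weights takes a constant-depth network of polynomial width substantially beyond $\sqrt L$. The left-hand inequality is achieved by an RFN algorithm. Recovering $s\ge\sqrt L$ atoms per filter length therefore takes about $s^2/L$ iterations with the best dictionary.

Section II reviews related work, and Section III defines the signal and decoder models. Section IV presents the algorithm and its guarantees. Section V gives the converse, and Section VI concludes. The proofs are in Appendices A–D.

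## II. Background and Related Work

### A. Convolutional Sparse Coding

Papyan, Sulam and Elad [2] proved that basis pursuit and orthogonal matching pursuit recover every code with fewer than $\frac12(1+1/\mu)$ non-zeros per stripe, where $\mu$ is the mutual coherence. For $m\ge2$, the Welch bound limits this guarantee to $O(\sqrt L)$. The guarantee for plain thresholding [3] also depends on the ratio of the smallest to the largest amplitude, and [1] replaces this ratio by a local one. Both [1] and [2] regard coherence bounds as pessimistic. Our results confirm that view for deep solvers, and show that the order $\sqrt L$ is correct for shallow ones.

### B. Iterative Thresholding and Unfolded Networks

Learned thresholding networks converge linearly on bounded codes under coherence assumptions [5], [7]. A lower bound on the rate is known for that particular architecture [6]. Without a limit on the width, two hidden ReLU layers suffice for approximate sparse recovery, while one does not [8]. We know of no earlier trade-off between depth and sparsity that holds for all convolutional dictionaries.

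### C. Origins of the Tools

Our local iteration is a variant of hard thresholding pursuit [9], whose iteration count is known to be proportional to the total sparsity [10]. Thresholds proportional to a residual norm appear in [11], [12]. We use the weighted sparsity of Rauhut and Ward [13], and adapt the chaining argument of Krahmer, Mendelson and Rauhut [14] to truncated atoms. The filter supports come from a standard polynomial construction of optical orthogonal codes [15].

The converse starts from the identity $\mathbf d_1*\mathbf d_2=\mathbf d_2*\mathbf d_1$, which is also exploited in blind channel identification [16] and in quantum coding [17]. Counting rounds of parallel comparisons goes back to Valiant [18]. Adversaries with widely separated scales were used for decision trees by Erickson [19].

## III. Problem Formulation

### Signal model

As in [2], convolutions are cyclic. We assume $L\ge2$ and $n\ge4L$, and the filters are supported in $\{0,\dots,L-1\}$. The atom $a=(p,t)$, at position $t\in\mathbb Z_n$, is $d_a[k]=d_p[k-t]$. It is *active* if $x_a\ne0$.

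For an integer $s\geq1$, let $\mathcal X_s$ be the set of codes with at most $s$ active atoms in any $L$ consecutive positions. This agrees with the stripe sparsity of [2] within a factor of two. The amplitudes are unrestricted.

Logarithms are natural, and $c,C$ are positive absolute constants that may change between appearances. We write
$$\Lambda=\log(2mL),\qquad H=1+\log L\le2\Lambda .$$

### Decoder model

*Definition 1: $T$-round decoder.* In each of $T$ rounds the decoder performs two steps. Its choices may depend arbitrarily on $\mathbf D$ and on all earlier readings.

1. It reads the signs ($-$, $0$ or $+$) of at most $Q$ polynomials in $\mathbf y$ of degree at most $\Delta$, where $Q,\Delta\ge1$.
2. It may read finitely many further functions of $\mathbf y$, to any positive tolerance it chooses. These must be continuous on the set of signals having the signs read so far.

The decoder then outputs a set of atoms. It *recovers* $\mathcal X_s$ if on input $\mathbf{Dx}$ it outputs $\mathrm{Supp}(\mathbf x)$, for all $\mathbf x\in\mathcal X_s$ and all reading errors within the tolerances.

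A ReLU layer with $Q$ units is one round with $\Delta=1$, since its pre-activations are affine in $\mathbf y$ once the earlier activation patterns are fixed. The support of the network's output takes one more round. Soft and hard thresholding, max-pooling and selection of the largest entries are also affine tests. Least squares on a selected support costs nothing.

Step 2 accommodates normalization. It covers Algorithms 1 and 2 of [1], provided the normalized correlations are compared with the threshold up to an arbitrarily small tolerance.

## IV. Proposed Method

### A. Receptive Field Normalization Pursuit

In this section all filter taps lie in $\{0,\pm1\}$. A *field* is a set $W$ of samples. Each atom $a$ is assigned a list $\mathcal W_a$ of fields, and the support of $\mathbf d_a$ covers at least half of each of them. For a given field, put
$$\ell_a=|\mathrm{Supp}(\mathbf d_a)\cap W| .$$
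Let $\mathbf D_W$ be the restriction of $\mathbf D$ to the rows in $W$ and the atoms with $\ell_a>0$.

**Algorithm 1 (RFN pursuit).** The inputs are $\mathbf y$, a threshold $\beta$, a noise level $\varepsilon\ge0$ and a number of iterations $T$. In every field $W$, in parallel, start from $S_0=\emptyset$ and $\mathbf x^0=\mathbf 0$. For $\theta=0,\dots,T-1$:

1. Compute the residual and its clipped energy,
$$\mathbf r=\mathbf y_W-\mathbf D_W\mathbf x^\theta,\qquad \sigma=\max\{\|\mathbf r\|_2,\ \varepsilon\sqrt{|W|}\}.$$
2. Select
$$S_{\theta+1}=\{a:\ |\ell_ax_a^\theta+(\mathbf D_W^{\top}\mathbf r)_a|>\beta\sigma\}. \tag{3}$$
3. Let $\mathbf x^{\theta+1}$ be the minimum-norm least-squares fit of $\mathbf y_W$ supported on $S_{\theta+1}$.

The output $\hat x_a$ is a median of the final estimates of $x_a$ over the fields in $\mathcal W_a$.

As in [1], the residual is normalized by its local energy, and one threshold serves all locations. Here, however, each field keeps its own residual, so errors cannot travel along the signal.

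The price is that atoms are truncated. Two atoms that barely enter a field can be identical there, so $\mathbf D_W$ may have coherence one. We account for this by charging each atom the reciprocal of its overlap.

*Definition 2: Good field.* Let $\kappa=\beta^{-2}$, and let $\boldsymbol\Phi$ be $\mathbf D_W$ with its columns normalized. The *weight* of a set $S$ of atoms meeting $W$ is
$$w(S)=\sum_{a\in S}1/\ell_a .$$
The field is *isometric* if $\|\boldsymbol\Phi_S^{\top}\boldsymbol\Phi_S-\mathbf I\|\le1/20$ whenever $w(S)\le6\kappa$. It is *good* for $\mathbf x$ if, in addition, the set $K$ of active atoms meeting it satisfies $w(K)\le\kappa/100$ and $|K|\le T$.

### B. Theoretical Analysis

**Theorem 1 (Recovery from good fields).** Suppose that more than half of the fields $W\in\mathcal W_a$ are good and satisfy $\|\mathbf e_W\|_2\le\varepsilon\sqrt{|W|}$. Then $|\hat x_a-x_a|\le10\varepsilon$.

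*Proof:* see Appendix A.

From now on $\kappa=c_0/\Lambda^4$, where $c_0$ is a small absolute constant. We say that Algorithm 1 *succeeds on* $\mathcal X_s$ if, for all $\mathbf x\in\mathcal X_s$, all $\mathbf e$ and $\varepsilon$, and every atom $a=(p,t)$,
$$\max_{t\le k<t+2L}|e[k]|\le\varepsilon\quad\Longrightarrow\quad|\hat x_a-x_a|\le10\varepsilon. \tag{4}$$
In particular, recovery is exact without noise. Neither $n$ nor the amplitudes enter (4).

**Theorem 2 (Dense random filters).** Let all $mL$ taps be independent random signs. Assign to $a=(p,t)$ the fields $t+u+\{0,\dots,L-1\}$, for $0\le u<L/2$. If $s\le cL/\Lambda^5$ and $T\ge2s$, then Algorithm 1 succeeds on $\mathcal X_s$ with probability at least $1-1/(mL)$.

*Proof:* see Appendix B.

Dense filters cost about one iteration per atom. To go faster, we build each filter from about $\sqrt{L/T}$ random bursts of length about $T$. The bursts are placed so that a typical field meets at most $T$ active atoms.

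**Theorem 3 (Burst filters).** For every $m\ge1$ and $1\le T\le L$, there are $m$ filters of length $L$ with taps in $\{0,\pm1\}$, and lists of fields, such that Algorithm 1 with $T$ iterations succeeds on $\mathcal X_s$ whenever
$$s\le c\sqrt{TL}/\Lambda^{11}.$$
The filter supports and the fields are explicit, and the fields are translates of at most $mL$ subsets of $\{0,\dots,L-1\}$. Random signs on the supports work with probability at least $1-1/(mL)$.

*Proof:* see Appendix C.

For one noiseless iteration no logarithm is lost, and the detection rule of [1] itself suffices. Take a prime $P\ge\max\{m,5\}$ with $2P^2\le L$. Let $\mathbf d_p$ be the indicator of the set $B_p$ in Lemma 2 below, with $\lambda=2$. RFN with a one-sample window and no clipping computes $\mathbf D^\top\mathrm{sign}(\mathbf y)$.

Other active atoms touch at most $4s$ of the $P$ samples of any atom. The score therefore has magnitude at least $P-8s$ on the support and at most $4s$ off it. The threshold $P/2$ recovers the support whenever $s<P/16$, which can be of order $\sqrt L$. This is the classical argument for superimposed codes [20].

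## V. A Limit for All Convolutional Dictionaries

**Theorem 4 (Converse).** Let $\mathbf D$ be any real convolutional dictionary with $m\ge2$ filters of length $L$.

(a) If a $T$-round decoder recovers $\mathcal X_s$, then
$$s^2\le22\,\Delta\,TL\log(2Q). \tag{5}$$

(b) Suppose that $\|\mathbf d_p\|_1\le1$ for all $p$, and that $\|\mathbf{Dz}\|_\infty\ge\alpha\|\mathbf z\|_\infty$ on $\mathcal X_s$ for some $\alpha\in(0,1]$. Consider a decoder that uses only Step 1, with $\Delta=1$. If (5) fails, the decoder errs on some $\mathbf x\in\mathcal X_s$ whose non-zero entries lie in
$$\big[(\alpha/(128nQ))^T,\ 1\big].$$

*Proof:* see Appendix D.

The idea is as follows. Since convolutions commute, every linear functional of the data yields a null vector of $\mathbf D$ with the same local sparsity. Unique recovery therefore forces *every* non-trivial functional to involve many atoms. Consequently, about $(L/s)\log Q$ strong atoms per filter length can dominate all the tests in a round. A code with $s$ atoms per filter length can do this for about $s^2/(L\log Q)$ rounds, and its weakest atom goes unseen.

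Part (b) shows that, for a stable dictionary and constant $T$, a polynomial dynamic range already causes failure.

**Corollary 1.** Inequality (2) holds, where $s^*(T)$ is defined with $\Delta=2$ and $Q=(mn)^3$.

*Proof.* The upper bound follows from (5). For the lower bound, apply Theorem 3 with $T-1$ iterations and $\varepsilon=0$. Given the earlier selections, $\mathbf x^\theta$ and $\mathbf r$ are linear in $\mathbf y$, so squaring (3) gives a quadratic test. There are at most $mLn\cdot2mL\le Q$ tests per iteration. A last round reads the signs of the local estimates, and a majority vote gives the support. ∎

*Convolutional networks.* A shift-invariant ReLU network with a finite receptive field that is exact on long signals is also exact on signals of period $4L$. If it has $T$ layers, counting the output, and at most $N$ channels per layer, then $s^2\le22\,TL\log(8LN)$. This holds for any kernel sizes and any treatment of the boundary.

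*The role of convolution in the dictionary.* At sparsity $s=cL$, Theorem 4 requires order $L/\log Q$ rounds of affine tests. Unstructured $L\times2L$ dictionaries need only $O(\log L)$, by the standard expander argument [21], [22], which we recall.

Take a $0/1$ matrix with $d$ ones per column in which any $j\le2s$ columns touch at least $0.95dj$ rows. Such matrices exist with constant $d$ and $s=cL$. In each round, add to every coefficient the median of the residual over its rows. Let $E\neq\emptyset$ be the current error support. A coefficient is wrong after the update only if at least half of its rows are touched by other columns of $E$. If there were $\lceil|E|/2\rceil$ such columns, their union with $E$ would have at least $d|E|/4$ ones in shared rows. Expansion allows at most $d|E|/5$, so the error support halves in every round.

Shift invariance of the dictionary thus increases the necessary depth exponentially.

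## VI. Conclusions

We have shown that $T$ thresholding iterations can resolve about $\sqrt{TL}$ overlapping atoms of arbitrary amplitudes, and no more, and that a receptive field normalization algorithm attains this limit.

Several limitations remain. The logarithmic factors in (2) are not matched. The positive results use random or designed filters, and do not cover a prescribed coherent pulse such as the Ricker wavelet. The converse needs two filters, since a single impulse filter is trivially invertible. It is a worst-case statement, and it does not cover exact tests of unbounded algebraic degree. The corresponding law for random amplitudes is open.

## Appendix A

**Proof of Theorem 1**

Fix a good field with $\|\mathbf e_W\|_2\le\tau:=\varepsilon\sqrt{|W|}$. All norms in this appendix are Euclidean. Put
$$u_a=\sqrt{\ell_a}\,x_a,\qquad u_a^\theta=\sqrt{\ell_a}\,x_a^\theta,\qquad \mathbf z=\mathbf u-\mathbf u^\theta,\qquad\mathbf v=\mathbf u^\theta+\boldsymbol\Phi^\top\mathbf r .$$
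Then $\mathbf r=\boldsymbol\Phi\mathbf z+\mathbf e_W$, and (3) selects the atoms with $|v_a|>\beta\sigma/\sqrt{\ell_a}$.

*Step 1: false detections.* We show by induction that $w(S_\theta\setminus K)\le2\kappa$. This is clear for $\theta=0$. Assume it for $\theta$. Since
$$\mathbf v-\mathbf u=(\boldsymbol\Phi^\top\boldsymbol\Phi-\mathbf I)\mathbf z+\boldsymbol\Phi^\top\mathbf e_W,$$
isometry on $F\cup K\cup S_\theta$ gives
$$\|(\mathbf v-\mathbf u)_F\|\le0.05\|\mathbf z\|+1.03\tau\qquad\text{whenever } w(F)\le3\kappa. \tag{6}$$
Also $\|\mathbf z\|\le1.03(\|\mathbf r\|+\tau)\le2.06\sigma$, so the right side of (6) is at most $1.2\sigma$.

When an atom is selected for the first time, its current coefficient is zero. By (3) and Cauchy–Schwarz, $\beta\sigma<\sqrt{\ell_a}\,\sigma$ at that iteration. Hence every selected atom has weight less than $\kappa$.

If $w(S_{\theta+1}\setminus K)>2\kappa$, this set therefore has a subset $F$ with $2\kappa<w(F)\le3\kappa$. Since $\mathbf u_F=\mathbf 0$,
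$$2\sigma^2\le\beta^2\sigma^2w(F)<\|\mathbf v_F\|^2\le1.44\sigma^2 .$$
This contradiction completes the induction.

*Step 2: missed atoms.* Let $E_\theta=\|\mathbf u_{K\setminus S_\theta}\|$. The normal equations $\boldsymbol\Phi_{S_\theta}^\top(\boldsymbol\Phi\mathbf z+\mathbf e_W)=\mathbf 0$ give $\|\mathbf z_{S_\theta}\|\le0.05\|\mathbf z\|+1.03\tau$. Since $\|\mathbf z\|\le E_\theta+\|\mathbf z_{S_\theta}\|$,
$$\|\mathbf z\|\le1.1(E_\theta+\tau). \tag{7}$$
On $F=K\setminus S_{\theta+1}$ we have $\|\mathbf v_F\|\le\beta\sigma\sqrt{w(K)}\le\sigma/10$. Moreover $\sigma\le1.03\|\mathbf z\|+\tau$. Combining these bounds with (6) and (7),
$$E_{\theta+1}\le0.153\|\mathbf z\|+1.13\tau\le0.2E_\theta+1.5\tau .$$
Thus $E_\theta\le5\tau$ implies $E_{\theta+1}\le5\tau$, while $E_\theta>5\tau$ implies $E_{\theta+1}<E_\theta/2$.

*Step 3: termination.* Let $b_1\ge\dots\ge b_k>0$ be the numbers $u_a^2$, $a\in K$, and let $R_j=\sum_{i\ge j}b_i$. Every non-zero subset sum $q$ of these numbers lies in one of the $k$ intervals $(R_j/2,R_j]$. To see this, take the largest $j$ with $q\le R_j$. Then $q>R_{j+1}$, so the subset contains an index at most $j$. Hence $q\ge b_j$, and $2q>R_j$.

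Each $E_\theta^2$ is a subset sum. If $E_k>5\tau$, Step 2 would place $E_0^2,\dots,E_k^2$ in $k+1$ different intervals, which is impossible. Since $k\le T$, we obtain $E_T\le5\tau$.

By (7) and $\ell_a\ge|W|/2$, this field estimates $x_a$ within $6.6\tau/\sqrt{\ell_a}\le10\varepsilon$. The same holds for more than half of the fields in $\mathcal W_a$, and hence for the median. ∎

## Appendix B

**Proof of Theorem 2**

We use [14, Theorem 1.4]. Let $\mathcal A=-\mathcal A$ be a set of matrices with Frobenius radius $d_F$ and operator-norm radius $d$. Let $\gamma_2$ be its Talagrand functional in the operator norm, and let $\boldsymbol\xi$ be a vector of independent random signs. For $t>0$,
$$\Pr\Big\{\sup_{\mathbf A\in\mathcal A}\big|\|\mathbf A\boldsymbol\xi\|_2^2-\|\mathbf A\|_F^2\big|\ge C\gamma_2(\gamma_2+d_F)+t\Big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{d^2(\gamma_2+d_F)^2},\frac t{d^2}\Big\}\Big). \tag{8}$$
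We also use Dudley's bound $\gamma_2\le C\int_0^d\sqrt{\log\mathcal N(\delta)}\,d\delta$, where $\mathcal N(\delta)$ is the covering number of $\mathcal A$ in the operator norm.

**Lemma 1.** Fix $A_1,\dots,A_m,W\subseteq\{0,\dots,L-1\}$. Let the taps of $\mathbf d_p$ be zero outside $A_p$, and let all remaining taps be independent random signs. If $c_0$ is small enough, $W$ is isometric with probability at least $1-(mL)^{-2}$.

*Proof.* Put $\omega=6\kappa\le1$, and consider all $\mathbf z$ with $\|\mathbf z\|_2\le1$ and $w(\mathrm{Supp}\,\mathbf z)\le\omega$. For an atom $a=(p,t)$ meeting $W$, with $|t|<L$, set $\zeta_p[t]=z_a/\sqrt{\ell_a}$. Set all other entries of $\boldsymbol\zeta$ to zero. By Cauchy–Schwarz, $\|\boldsymbol\zeta\|_1\le\sqrt\omega$.

Let $\boldsymbol\xi$ collect the random taps. Then $\boldsymbol\Phi\mathbf z=\mathbf V_{\mathbf z}\boldsymbol\xi$, where
$$V_{\mathbf z}[i,(p,j)]=\zeta_p[i-j],\qquad i\in W,\ j\in A_p .$$
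The entry belonging to atom $a$ occurs $\ell_a$ times, so $\|\mathbf V_{\mathbf z}\|_F=\|\mathbf z\|_2$. Furthermore, $\mathbf V_{\mathbf z}$ is a submatrix of a row of $m$ circulant matrices of order $2L$. Hence
$$\|\mathbf V_{\mathbf z}\|\le\|\boldsymbol\zeta\|_*:=\max_f\Big(\sum_p|\hat\zeta_p(f)|^2\Big)^{1/2}\le\|\boldsymbol\zeta\|_1,$$
where $\hat\zeta_p$ is the unnormalized Fourier transform of length $2L$. The same bounds hold for differences. So $\mathcal A=\{\mathbf V_{\mathbf z}\}$ has $d_F\le1$ and $d\le\sqrt\omega$. We bound $\mathcal N(\delta)$, for $\delta\le\sqrt\omega$, in two ways.

First we use Maurey's method. Consider a sum of $N$ fixed coordinate vectors with random signs. At each frequency, its transform is a signed sum of $N$ unit vectors in $\mathbb C^m$. The norm of that sum has mean at most $\sqrt N$, and changes by at most 2 when one sign is flipped. The bounded differences inequality and a union bound over the $2L$ frequencies show that the expected $\|\cdot\|_*$ norm is at most $C\sqrt{N\Lambda}$.

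Now write $\boldsymbol\zeta$ as the mean of a random signed coordinate vector of length $\sqrt\omega$. By symmetrization, some average of $N$ such vectors is within $C\sqrt{\omega\Lambda/N}$ of $\boldsymbol\zeta$. There are at most $(4mL)^N$ averages, so
$$\log\mathcal N(\delta)\le C\omega\Lambda^2/\delta^2 .$$

Second, $\boldsymbol\zeta$ has at most $\omega L$ non-zeros, since $\ell_a\le L$. Counting supports and covering the $\ell_1$ ball on each support gives
$$\log\mathcal N(\delta)\le\omega L\log(CmL\sqrt\omega/\delta).$$

Use the second bound for $\delta\le\sqrt{\omega/L}$ and the first for larger $\delta$. This yields
$$\gamma_2\le C\omega\sqrt\Lambda+C\sqrt\omega\,\Lambda\log L\le C\sqrt{c_0}.$$
Apply (8) with $t=1/40$. For small $c_0$, the deviation is at most $1/20$, except with probability $2\exp(-c\Lambda^4/c_0)\le(mL)^{-2}$. ∎

We turn to the theorem. Isometry is invariant under translation, so by Lemma 1 all fields are isometric with the stated probability. The rest of the argument is deterministic.

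Fix $\mathbf x\in\mathcal X_s$ and $a=(p,t)$. Each field of $a$ meets at most $2s\le T$ active atoms, and together these fields meet at most $3s$. An atom at position $t'$ overlaps the field with offset $u$ in $(L-|t'-t-u|)_+$ samples. Its weights therefore sum to at most $2H$ over all $u$.

There are at least $L/2$ fields, so the average of $w(K)$ is at most $12sH/L$. This is at most $\kappa/400$ when $s\le cL/\Lambda^5$. By Markov's inequality, at least three quarters of the fields are good, and Theorem 1 gives (4). ∎

## Appendix C

**Proof of Theorem 3**

**Lemma 2.** Let $\lambda\geq 1$ be an integer and $P>\lambda+1$ a prime with $P^{\lambda-1}\ge m$. There are sets $B_1,\dots,B_m\subseteq\{0,\dots,2P^2-1\}$, each of size $P$, such that
$$|B_p\cap(B_q+j)|\le\lambda\qquad\text{unless } p=q \text{ and } j=0 .$$

*Proof.* Choose $m$ distinct polynomials over $\mathbb F_P$ of the form $f_p(X)=X^{\lambda+1}+\sum_{k=1}^{\lambda-1}c_{p,k}X^k$. Represent their values in $\{0,\dots,P-1\}$, and put
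$$B_p=\{2Pi+f_p(i):0\le i<P\}.$$
An integer $j$ has at most one representation $j=2Pj_1+j_0$ with $|j_0|,|j_1|<P$. If it has none, the intersection is empty. Otherwise each point of the intersection gives a different root of $f_p(X)-f_q(X-j_1)-j_0$.

This polynomial has degree at most $\lambda$, and its coefficient of $X^\lambda$ is $(\lambda+1)j_1$. It is therefore zero only if $j_1=0$, $j_0=0$ and $p=q$. ∎

*Parameters.* Put
$$h=\lceil T/3\rceil,\qquad J=\lceil400H/\kappa\rceil\le C\Lambda^5 .$$
Suppose first that $L<8J^2h$. Then $\sqrt{TL}\le\min\{3JT,L\}$. For small $c$, the assumed bound on $s$ gives $2s\le T$ and the sparsity condition of Theorem 2. That theorem then proves the claim.

Assume now that $L\ge8J^2h$. By Bertrand's postulate there is a prime $P$ with
$$J\le\tfrac12\sqrt{L/(2h)}\le P\le\sqrt{L/(2h)} .$$
Apply Lemma 2 with $\lambda=1+\lceil\log_Pm\rceil\le4\Lambda$. In each $B_p$ choose $G=\lfloor P/J\rfloor$ disjoint subsets $B_{p,g}$ of size $J$. Define
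$$A_p=hB_p+\{0,\dots,h-1\},\qquad A_{p,g}=hB_{p,g}+\{0,\dots,h-1\}.$$
These sets lie in $\{0,\dots,L-1\}$. The filter $\mathbf d_p$ consists of independent random signs on $A_p$. The fields of $a=(p,t)$ are
$$W_{g,u}=t+u+A_{p,g},\qquad1\le g\le G,\quad0\le u<h/2 .$$
The atom $a$ covers at least $J(h-u)>|W_{g,u}|/2$ samples of each. By Lemma 1 and a union bound over the $mG\le mL$ sets $A_{p,g}$, all fields are isometric with probability at least $1-1/(mL)$.

*Overlaps.* Fix $\mathbf x\in\mathcal X_s$ and $a=(p,t)$. Every atom that meets a field of $a$ has its position in $(t-L,t+2L)$. At most $3s$ such atoms are active, and there is no wrap-around because $n\ge4L$.

For such an atom $b=(q,t')$, write $t'-t-u=jh+v$ with $0\le v<h$. Its overlap with $W_{g,u}$ is
$$\ell_b=(h-v)N_g(j)+vN_g(j+1),\qquad N_g(j)=|B_{p,g}\cap(B_q+j)| . \tag{9}$$
Call $b$ *near* for the offset $u$ if $q=p$ and $|t'-t-u|<h$. Otherwise call it *far*.

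*Near atoms.* There are at most $2h-1$ of these. By (9), they satisfy $\ell_b\ge J(h-|t'-t-u|)$. Their total weight is therefore at most $2H/J\le\kappa/200$.

*Far atoms.* For a far atom, Lemma 2 gives $\sum_gN_g(j)\le\lambda$. If $v>0$, it also gives $\sum_gN_g(j+1)\le\lambda$. Hence $\ell_b\le\lambda h$, and
$$\sum_{g:\ \ell_b>0}\frac1{\ell_b}\le\frac\lambda{h-v}+\frac\lambda v ,$$
where the last term is omitted when $v=0$. Different offsets $u$ give different values of $v$. So the weights of $b$ sum to at most $2\lambda H$ over all fields for which it is far.

There are at least $Gh/2$ fields. The average total weight of the far active atoms is thus at most $12s\lambda H/(Gh)$. This is at most $\kappa/800$ provided that
$$s\le\frac{\kappa Gh}{9600\,\lambda H}. \tag{10}$$
Since $Gh\ge Ph/(2J)\ge c\sqrt{TL}/\Lambda^5$ and $\kappa/(\lambda H)\ge c/\Lambda^6$, the hypothesis of the theorem implies (10).

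By Markov's inequality, the far weight is at most $\kappa/200$ in at least three quarters of the fields. Such a field meets at most $\lambda h\kappa/200<h$ far active atoms. It therefore satisfies $w(K)\le\kappa/100$ and $|K|\le3h-2\le T$, so it is good. Theorem 1 completes the proof. ∎

## Appendix D

**Proof of Theorem 4**

We use only codes supported on the first two filters, so we may take $m=2$. A *dual vector* is a vector $\mathbf c=\mathbf D^\top\mathbf v\in\mathbb R^{2n}$. Partition $\mathbb Z_n$ into arcs whose lengths lie in $[L,2L)$. Each arc carries fewer than $4L$ atoms, and any $L$ consecutive positions meet at most two arcs.

In both parts of the theorem, $\mathcal X_s$ contains no non-zero null vector of $\mathbf D$. In (a), such a vector could not be distinguished from $\mathbf 0$. In (b), it is excluded by assumption. In particular the filters are non-zero. Since $(\mathbf d_2,-\mathbf d_1)$ is a null vector, we have $s<2L$. Hence
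$$k:=\Big\lceil\frac{8L}s\log(2Q)\Big\rceil\le\frac{11L}s\log(2Q). \tag{11}$$

**Lemma 3.** Given at most $Q$ non-zero dual vectors, there is a set $U$ with at most $k$ atoms per arc that meets the support of each of them.

*Proof.* Write $\check v[t]=v[-t]$. A dual vector $\mathbf c=(\mathbf c_1,\mathbf c_2)$ satisfies $\check{\mathbf c}_p=\mathbf d_p*\check{\mathbf v}$. Therefore
$$\mathbf d_1*\check{\mathbf c}_2-\mathbf d_2*\check{\mathbf c}_1=\mathbf 0 . \tag{12}$$
So $(\check{\mathbf c}_2,-\check{\mathbf c}_1)$ is a null vector. If $\mathbf c\ne\mathbf 0$, it follows that $\mathbf c$ has more than $s$ non-zeros in some $L$ consecutive positions, and more than $s/2$ in some arc.

Draw $k$ atoms independently and uniformly from each arc. A given support is missed with probability at most $\exp(-ks/(8L))\le1/(2Q)$. Some draw therefore meets all the supports. ∎

For a set $U$ of atoms, let $\mathbb R^U$ denote the codes supported in $U$.

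**Lemma 4.** Let $f_i(\mathbf x)=q_i(\mathbf{Dx})$ be at most $Q$ non-zero polynomials, with $\deg q_i\le\Delta$. There is a set $U$ with at most $\Delta k$ atoms per arc such that no $f_i$ vanishes identically on $\mathbb R^U$.

*Proof.* Non-zero constants need no attention. For each other $f_i$, choose atoms $a_1,\dots,a_\nu$, with $1\le\nu\le\Delta$, such that
$$\partial_{a_1}\cdots\partial_{a_\nu}f_i(\mathbf 0)=\nabla^\nu q_i(\mathbf 0)[\mathbf d_{a_1},\dots,\mathbf d_{a_\nu}]\ne0 .$$
With the other indices fixed, this expression is a non-zero dual vector as a function of $a_1$. Apply Lemma 3 to these vectors, one for each $i$. We obtain a set $U_1$, and for each $i$ we can replace $a_1$ by an element of $U_1$ while keeping the derivative non-zero.

Repeat with the second index, then the third, and so on. After at most $\Delta$ steps, every $f_i$ has a non-zero monomial whose variables all lie in $U=U_1\cup\dots\cup U_\Delta$. ∎

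*Proof of (a).* We construct sets of atoms $S_\theta$ and open sets $O_\theta\subseteq\mathbb R^{2n}$ with three properties:

1. $S_\theta$ has at most $\theta\Delta k$ atoms per arc.
2. $O_\theta$ meets $\mathbb R^{S_\theta}$.
3. One sequence of readings for the first $\theta$ rounds is valid for every code in $O_\theta$.

Start with $S_0=\emptyset$ and $O_0=\mathbb R^{2n}$. Given the readings so far, the tests in the next round are fixed polynomials $f_i(\mathbf x)=q_i(\mathbf{Dx})$. Those that are identically zero have constant sign. Apply Lemma 4 to the others, and put $S_{\theta+1}=S_\theta\cup U$.

The product of these polynomials is not identically zero on $\mathbb R^{S_{\theta+1}}$. It is therefore non-zero at some point $\mathbf x^*$ of the non-empty, relatively open set $O_\theta\cap\mathbb R^{S_{\theta+1}}$. All the signs are constant on a small ball of $\mathbb R^{2n}$ centered at $\mathbf x^*$ and contained in $O_\theta$.

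The functions requested in Step 2 are continuous on this ball. Answer with their values at $\mathbf x^*$, and shrink the ball until these answers are within tolerance throughout it. Take the resulting ball as $O_{\theta+1}$.

After $T$ rounds, choose $\mathbf x\in O_T\cap\mathbb R^{S_T}$. It has at most $2T\Delta k$ non-zeros in any $L$ consecutive positions. Suppose that $s>2T\Delta k$. Since $s<2L$, the code $\mathbf x$ has a zero entry. Giving that entry a small non-zero value produces a second code in $O_T\cap\mathcal X_s$. The two codes have the same readings and different supports, which is a contradiction. Hence $s\le2T\Delta k$, and (11) gives (5).

*Proof of (b).* Let $\mathbf z$ be a null vector with $\|\mathbf z\|_\infty=1$. Let $\mathbf z'$ retain its entries of magnitude at least $\alpha/4$. Then
$$\|\mathbf{Dz}'\|_\infty=\|\mathbf D(\mathbf z-\mathbf z')\|_\infty\le\alpha/2<\alpha\|\mathbf z'\|_\infty ,$$
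so $\mathbf z'\notin\mathcal X_s$. By (12), the proof of Lemma 3 now gives a stronger conclusion: for each given dual vector $\mathbf c$, the set $U$ contains an atom with $|c_a|\ge\frac\alpha4\|\mathbf c\|_\infty$.

Put $\rho_\theta=(\alpha/(128nQ))^\theta$. We repeat the construction of part (a) with the boxes $\mathbf x_\theta+\rho_\theta[-1,1]^{2n}$, starting from $\mathbf x_0=\mathbf 0$. Scale the non-constant tests of round $\theta+1$ to the form $f_i(\mathbf x)=\mathbf c_i^\top\mathbf x+b_i$, with $\|\mathbf c_i\|_\infty=1$. Choose $U$ for these dual vectors as above.

Draw $\mathbf u\in\mathbb R^U$ uniformly from $[\frac14,\frac12]^U$. Conditionally on all but one suitable coordinate, $f_i(\mathbf x_\theta+\rho_\theta\mathbf u)$ is uniform on an interval of length at least $\alpha\rho_\theta/16$. Its magnitude is thus at most $\alpha\rho_\theta/(64Q)$ with probability at most $1/(2Q)$. So some $\mathbf x_{\theta+1}=\mathbf x_\theta+\rho_\theta\mathbf u$ satisfies
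$$|f_i(\mathbf x_{\theta+1})|>\frac{\alpha\rho_\theta}{64Q}=2n\rho_{\theta+1}\qquad\text{for all } i .$$
The new box lies inside the old one, and all the signs are constant on it.

The non-zero entries of $\mathbf x_T$ lie in $[\rho_T,1]$, and there are at most $2Tk$ of them in any $L$ consecutive positions. If (5) fails, then $s>2Tk$ by (11). Setting one zero entry of $\mathbf x_T$ to $\rho_T$ gives another code in $\mathcal X_s$ with the same readings. The decoder errs on one of the two. ∎

## References

[1] D. Pereg, I. Cohen and A. A. Vassiliou, "Convolutional sparse coding fast approximation with application to seismic reflectivity estimation," arXiv:2106.15296, 2021.

[2] V. Papyan, J. Sulam and M. Elad, "Working locally thinking globally: Theoretical guarantees for convolutional sparse coding," *IEEE Trans. Signal Process.*, 2017.

[3] V. Papyan, Y. Romano and M. Elad, "Convolutional neural networks analyzed via convolutional sparse coding," *J. Mach. Learn. Res.*, 2017.

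[4] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *ICML*, 2010.

[5] X. Chen, J. Liu, Z. Wang and W. Yin, "Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds," *NeurIPS*, 2018.

[6] J. Liu, X. Chen, Z. Wang and W. Yin, "ALISTA: Analytic weights are as good as learned weights in LISTA," *ICLR*, 2019.

[7] J. Li, S. Huang, H. Feng, D.-X. Zhou and G. Kutyniok, "Sparse-aware neural networks for nonlinear functionals: Mitigating the exponential dependence on dimension," arXiv:2604.06774, 2026.

[8] S. Bamberger, R. Heckel and F. Krahmer, "Approximating positive homogeneous functions with scale invariant neural networks," arXiv:2308.02836, 2023.

[9] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, 2011.

[10] J.-L. Bouchot, S. Foucart and P. Hitczenko, "Hard thresholding pursuit algorithms: Number of iterations," *Appl. Comput. Harmon. Anal.*, 2016.

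[11] D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2012.

[12] Z. Li, K. Wu, Y. Guo and C. Zhang, "Learned ISTA with error-based thresholding for adaptive sparse coding," arXiv:2112.10985, 2021.

[13] H. Rauhut and R. Ward, "Interpolation via weighted $\ell_1$ minimization," *Appl. Comput. Harmon. Anal.*, 2016.

[14] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014; arXiv:1207.0235.

[15] O. Moreno, Z. Zhang, P. V. Kumar and V. A. Zinoviev, "New constructions of optimal cyclically permutable constant weight codes," *IEEE Trans. Inf. Theory*, 1995.

[16] G. Xu, H. Liu, L. Tong and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, 1995.

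[17] D. J. C. MacKay, G. Mitchison and P. L. McFadden, "Sparse-graph codes for quantum error correction," *IEEE Trans. Inf. Theory*, 2004.

[18] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, 1975.

[19] J. Erickson, "Lower bounds for linear satisfiability problems," *Chicago J. Theoret. Comput. Sci.*, 1999.

[20] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

[21] P. Indyk and M. Ružić, "Near-optimal sparse recovery in the $L_1$ norm," *FOCS*, 2008.

[22] S. Jafarpour, W. Xu, B. Hassibi and R. Calderbank, "Efficient and robust compressed sensing using optimized expander graphs," *IEEE Trans. Inf. Theory*, 2009.
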